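# A Square-Root Law for the Width of Cumulative Models in Propositional Team Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontinen, Meier and Sauerwald represent System C by cumulative models for two team logics. For propositional logic with team semantics, they show that one team per state suffices. We determine, up to a constant factor, how far this economy extends to propositional dependence logic. Over $n$ variables, a state may need $w=\binom{2^n}{2^{n-1}}$ teams. If fresh variables may be added to the dependence atoms, then $15\sqrt w$ teams per state suffice for every System C relation. Conversely, some relation requires more than $\sqrt w/38$ teams in a state, under every translation into dependence logic over any finite signature. For propositional logic with team semantics, the same law governs the size of the single team: with translations allowed, the worst case is $\Theta(2^{n/2})$ valuations.

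## 1 Introduction

Non-monotonic reasoning with teams combines two ideas. Formulas describe collections of valuations, and conclusions are drawn from the most normal situations only. In the cumulative models of Kraus, Lehmann and Magidor (1990) (KLM), such a situation is a *state*, labelled by a set of interpretations. Under team semantics, a label is thus a set of sets of valuations. We study how many teams a label must contain, and call this number the *width* of the model.

Sauerwald, Meier and Kontinen (2025) introduced preferential models for propositional dependence logic, which have width one. Kontinen, Meier and Sauerwald (2026) (KMS) then proved that cumulative models capture System C, both for propositional dependence logic (PDL) and for propositional logic with team semantics (TPL). For TPL they obtain more. By packing all valuations of a state into one team, they show that *asymmetric* models, which have width one, are enough. They give no such result for PDL.

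Packing is also possible in PDL. One tags several teams with different values of fresh variables, takes their union, and adds the fresh variables to every dependence atom. The union then satisfies a translated formula exactly when all the original teams satisfy the original formula. Hence, a lower bound for a fixed signature may disappear after a simple change of vocabulary (Example 7). The limit of the packing method is the width that remains necessary when *every* translation is allowed. KLM's rule Loop is an obstruction to width one. We know of no earlier bound under translations that grows with the signature.

**Contributions.** We fix $n$ variables and determine the worst case, over all System C relations, of two quantities:

- the number of teams per state in cumulative models (PDL);
- the number of valuations per team in asymmetric models (TPL).

Without translations, the answers are $w=\binom{2^n}{2^{n-1}}$ and $w=2^n$, respectively. With translations into the same logic over any finite signature, we prove the following.

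**Width Theorem for PDL:** The worst case lies between $\sqrt w/38$ and $15\sqrt w$, so it is $\Theta(2^{2^{n-1}-n/4})$. The upper bound uses only the tagging translation. The lower bound holds for arbitrary maps on formulas.

**Team Size Theorem for TPL:** The worst case lies between $2^{n/2}/38$ and $15\cdot 2^{n/2}$. The same bounds hold for the width of KLM's models for classical propositional logic.

The lower bound rests on weakly cross-intersecting set pairs (Tuza 1987) with a form of Schütte's property (Erdős 1963), on a ground set of only quadratic size. Our construction is inspired by the labelling scheme of Alon et al. (2010). That scheme allows incomparable labels, which we must exclude. Related domination problems have been studied for $k$-majority tournaments (Alon et al. 2006; Ai and Yi 2026). The upper bound combines a counting argument with the chains of Hansel (1966) and a theorem on committee selection (Jiang, Munagala and Wang 2020; Charikar et al. 2025).

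## 2 Preliminaries

Throughout, $N$ is a set of $n\ge1$ variables, and $[m]=\{1,\dots,m\}$. All signatures of propositional logics are finite.

**Classical Propositional Logic (CPL).** Formulas are built from $p,\neg p,\top,\bot$ with $\wedge$ and $\vee$. The interpretations of $\mathrm{CPL}_N$ are the valuations $v\colon N\to\{0,1\}$.

**Propositional Logic with Team Semantics (TPL).** The logic $\mathrm{TPL}_N$ has the same formulas. Its interpretations are *teams*, that is, sets of valuations. A team $X$ satisfies a literal, $\top$ or $\bot$ if all its members do, and $\wedge$ is read as usual. Further, $X\models\varphi\vee\psi$ if $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$. This logic is *flat*: a team satisfies a formula if and only if all its members do.

**Propositional Dependence Logic (PDL).** The logic $\mathrm{PDL}_N$ adds atoms ${=}(\vec a,b)$. Such an atom holds in $X$ if any two members of $X$ that agree on $\vec a$ agree on $b$.

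**Proposition 1** (Yang and Väänänen 2016). *A set of teams is the set of models of a $\mathrm{PDL}_N$-formula if and only if it is non-empty and closed under subteams.*

**A Common View.** We write $[\![\varphi]\!]$ for the set of models of $\varphi$, and $\mathcal A$ for the family of all such sets. For PDL and CPL, the family $\mathcal A$ is closed under union and intersection. We treat these two logics together and put

$$w=\binom{2^n}{2^{n-1}}\ \text{ for }\mathrm{PDL}_N,\qquad w=2^n\ \text{ for }\mathrm{CPL}_N .$$

For PDL, let $G$ be the set of teams with exactly $2^{n-1}$ members. For $H\subseteq G$, let ${\downarrow}H$ consist of the empty team and all subteams of members of $H$. For CPL, let $G$ be the set of all valuations and ${\downarrow}H=H$. In both cases $|G|=w\geq 2$, the set ${\downarrow}H$ is the least member of $\mathcal A$ containing $H$, and $({\downarrow}H)\cap G=H$.

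**Combinatorial Tools.** We use two published results.

**Proposition 2** (Hansel 1966). *The subsets of an $m$-element set can be partitioned into $\binom m{\lfloor m/2\rfloor}$ saturated chains with the following property. If $X\subset Y\subset Z$ are consecutive in a chain, then $X\cup(Z\setminus Y)$ lies in a shorter chain.*

The next lemma is the form in which we need it. Routine proofs, including this one, are in the supplemental material.

**Lemma 3.** *The interpretations of $\mathrm{PDL}_N$, and those of $\mathrm{CPL}_N$, can be partitioned into $w$ chains such that:*

*(a) For $A,B\in\mathcal A$ and every chain $C$, one of $A\cap C$ and $B\cap C$ contains the other.*

*(b) A subfamily of $\mathcal A$ whose members all agree outside $t$ fixed chains has at most $3^t$ members. In particular, $|\mathcal A|\le3^w$.*

**Proposition 4** (Charikar et al. 2025, Theorem 2). *Let $w$ linear orders on a finite non-empty set $U$ be given, and let $r\ge1$ be an integer. There is a non-empty $D\subseteq U$ with $|D|\le r$ such that, for every $F\in U$, at most $10w/r$ of the orders rank $F$ above all members of $D$.*

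Their constant is $9.8217$. The first bound of this form is due to Jiang, Munagala and Wang (2020).

## 3 System C, Cumulative Models and Translations

**System C.** A relation $\mathrel{|\!\sim}$ on formulas satisfies System C if it obeys the following rules.

- (Ref) $\varphi\mathrel{|\!\sim}\varphi$.
- (LLE) If $\varphi\equiv\psi$ and $\varphi\mathrel{|\!\sim}\gamma$, then $\psi\mathrel{|\!\sim}\gamma$.
- (RW) If $\gamma\mathrel{|\!\sim}\varphi$ and $\varphi\models\psi$, then $\gamma\mathrel{|\!\sim}\psi$.
- (CM) If $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\mathrel{|\!\sim}\gamma$, then $\varphi\wedge\psi\mathrel{|\!\sim}\gamma$.
- (Cut) If $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\wedge\psi\mathrel{|\!\sim}\gamma$, then $\varphi\mathrel{|\!\sim}\gamma$.

The following description is standard. In the notation of KMS, $f([\![\varphi]\!])$ is $\mathrm{Norm}(\varphi,\mathrel{|\!\sim})$.

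**Lemma 5.** *A relation for $\mathrm{PDL}_N$ or $\mathrm{CPL}_N$ satisfies System C if and only if there is a map $f\colon\mathcal A\to\mathcal A$ such that $\varphi\mathrel{|\!\sim}\psi\iff f([\![\varphi]\!])\subseteq[\![\psi]\!]$ and, for all $A,B\in\mathcal A$,*

$$f(A)\subseteq A,\qquad f(A)\subseteq B\subseteq A\ \Rightarrow\ f(B)=f(A).\tag{C}$$

**Relational Models.** A *relational model* $\mathbb M=\langle\mathcal S,\ell,R\rangle$ has a set $\mathcal S$ of states, a set $\ell(s)$ of interpretations for each state, and a binary relation $R$ on $\mathcal S$. We write $\ell(s)\models\varphi$ if $\ell(s)\subseteq[\![\varphi]\!]$, and $\mathcal S(\varphi)$ for the set of these states. A state $s\in S\subseteq\mathcal S$ is *minimal* in $S$ if no $s'\in S$ has $s'Rs$. We put $\varphi\mathrel{|\!\sim}_{\mathbb M}\psi$ if $\ell(s)\models\psi$ for every minimal $s$ in $\mathcal S(\varphi)$.

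A set $S$ is *smooth* if each of its non-minimal states $s$ has a minimal $s'\in S$ with $s'Rs$. The model is *cumulative* if every $\mathcal S(\varphi)$ is smooth. In that case $\mathrel{|\!\sim}_{\mathbb M}$ satisfies System C (KLM; KMS). A cumulative model is *asymmetric* if $R$ is asymmetric and every label is a singleton.

**Definition 6.** The *width* of $\mathbb M$ is $\sup_s|\ell(s)|$. A *translation* is any map $\tau$ from the formulas of one logic to those of another. A model $\mathbb M$ for the second logic *represents $\mathrel{|\!\sim}$ via $\tau$* if, for all $\varphi,\psi$,

$$\varphi\mathrel{|\!\sim}\psi\iff\tau(\varphi)\mathrel{|\!\sim}_{\mathbb M}\tau(\psi).$$

Our main example is *tagging*. For a list $Q$ of fresh variables, $\varphi^Q$ arises from $\varphi$ by replacing each ${=}(\vec a,b)$ with ${=}(Q\vec a,b)$.

**Example 7.** Without translation, width $w$ always suffices. For CPL this is trivial. For PDL, keep only the maximal teams of each label; there is at most one on each chain.

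Width $w$ is also needed. Let $\mathrel{|\!\sim}$ be the relation of the model with one state, label $G$ and empty $R$. Let $\theta$ define ${\downarrow}G$. Since $\theta\mathrel{|\!\sim}\bot$ fails, every model of $\mathrel{|\!\sim}$ over $N$ has a minimal state $s$ in $\mathcal S(\theta)$ with $\ell(s)\not\models\bot$. Suppose that $\ell(s)$ misses some $X\in G$, and let $\theta'$ define $({\downarrow}G)\setminus\{X\}$. Then $s$ is minimal in $\mathcal S(\theta')$, which contradicts $\theta'\mathrel{|\!\sim}\bot$.

In PDL this lower bound does not survive translation. After tagging, the $w$ teams of $G$ fit into a single team (Lemma 16), and width one is enough.

## 4 Width Theorems

### 4.1 Propositional Dependence Logic

Our main result says that translations reduce the worst-case width to its square root, and no further.

**Theorem 8.** *Let $|N|=n\ge1$ and $w=\binom{2^n}{2^{n-1}}$.*

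*(a) Let $Q$ consist of $\lceil\log_2w\rceil$ fresh variables. Every System C relation for $\mathrm{PDL}_N$ is represented via $\varphi\mapsto\varphi^Q$ by a finite cumulative model for $\mathrm{PDL}_{N\cup Q}$ with asymmetric $R$ and width at most $15\sqrt w$.*

*(b) There is a System C relation for $\mathrm{PDL}_N$ such that every cumulative model that represents it, for any $\mathrm{PDL}_{N'}$ and via any translation, has width greater than $\sqrt w/38$.*

We begin with (b). The intermediate results are proved for CPL as well, for use in Section 4.2.

**The Lower Bound.** An arbitrary translation need not respect any connective. We therefore need an obstruction that mentions only $\mathrel{|\!\sim}$.

**Definition 9.** Let $k\ge1$. A relation satisfies $\mathrm{Loop}_k$ if $\varphi\mathrel{|\!\sim}\psi$ holds for all $\varphi,\psi\in\Phi$ whenever $\Phi$ is a finite non-empty set of formulas such that:

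(i) the directed graph $(\Phi,\mathrel{|\!\sim})$ is strongly connected;

(ii) for all $\varphi_1,\dots,\varphi_k\in\Phi$ there is $\psi\in\Phi$ with $\varphi_i\mathrel{|\!\sim}\psi$ for all $i$.

For reflexive relations, $\mathrm{Loop}_1$ is KLM's Loop.

**Lemma 10.** *Consider a logic with conjunction whose definable sets are closed under binary union. Let $\mathbb M$ be a relational model of width at most $k$ for it such that $\mathrel{|\!\sim}_{\mathbb M}$ satisfies System C. Then every relation that $\mathbb M$ represents, via any translation, satisfies $\mathrm{Loop}_k$.*

*Proof.* If $\Phi$ satisfies (i) and (ii) for the represented relation, then $\tau(\Phi)$ does so for $\mathrel{|\!\sim}_{\mathbb M}$. Hence it suffices to treat $\mathrel{|\!\sim}_{\mathbb M}$, which we write as $\mathrel{|\!\sim}$.

Let $\Phi$ satisfy (i) and (ii). For $\varphi\in\Phi$, put $\varphi^*=\bigwedge\{\psi\in\Phi\mid\varphi\mathrel{|\!\sim}\psi\}$. Let $\chi$ define $\bigcup_{\varphi\in\Phi}[\![\varphi^*]\!]$. The definition of $\mathrel{|\!\sim}_{\mathbb M}$ gives $\varphi\mathrel{|\!\sim}\varphi^*$. We obtain $\varphi\mathrel{|\!\sim}\chi$ by (RW), and then $\varphi\wedge\chi\mathrel{|\!\sim}\varphi^*$ by (CM).

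Let $s$ be minimal in $\mathcal S(\chi)$, and put $\Phi_s=\{\varphi\in\Phi\mid\ell(s)\models\varphi\}$. Each of the at most $k$ members of $\ell(s)$ satisfies some $\varphi_i^*$. By (ii), these formulas $\varphi_i^*$ have a common conjunct from $\Phi$. Thus $\Phi_s$ is non-empty.

If $\varphi\in\Phi_s$, then $s$ is also minimal in the smaller set $\mathcal S(\varphi\wedge\chi)$, and so $\ell(s)\models\varphi^*$. Hence $\Phi_s$ is closed under successors in $(\Phi,\mathrel{|\!\sim})$. By (i), $\Phi_s=\Phi$.

This shows $\chi\mathrel{|\!\sim}\psi$ for all $\psi\in\Phi$. For $\varphi,\psi\in\Phi$, (CM) and (LLE) now give $\varphi\wedge\chi\mathrel{|\!\sim}\psi$. Together with $\varphi\mathrel{|\!\sim}\chi$, (Cut) yields $\varphi\mathrel{|\!\sim}\psi$. ∎

We will violate $\mathrm{Loop}_k$ using only $O(k^2)$ incomparable teams. First, we find $8k$ sequences that quickly leave every small set.

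**Lemma 11.** *Let $k\ge1$ and $m=8k$. There is $h\colon[m]\times[m]\to[176k]$ such that, for every $Z\subseteq[176k]$ with $|Z|\le4k$, the numbers*

$$a_Z(x)=\min\{i\in[m]\mid h(x,i)\notin Z\}\qquad(x\in[m])$$

*exist and satisfy $\sum_x(a_Z(x)-1)<m$.*

*Proof.* Choose the values of $h$ independently and uniformly. It suffices to consider sets with $|Z|=4k$, of which there are at most $(44e)^{4k}$.

If the claim fails for $Z$, then there are integers $c_1,\dots,c_m\ge0$ with sum $m$ such that $h(x,i)\in Z$ whenever $i\le c_x$. There are at most $4^m$ such vectors. For each of them, this event has probability $44^{-m}$. The total probability of failure is therefore at most

$$(44e)^{4k}(4/44)^{8k}=(16e/44)^{4k}<1.\qquad∎$$

**Lemma 12.** *For every $k\ge1$ there is a finite non-empty family $(P_\alpha,T_\alpha)_{\alpha\in I}$ of pairs of subsets of a set of size $1408k^2$ such that:*

*(a) $P_\alpha\cap T_\alpha=\emptyset$.*

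*(b) If $\alpha\ne\beta$, then $P_\alpha\cap T_\beta\neq\emptyset$ or $P_\beta\cap T_\alpha\ne\emptyset$.*

*(c) For all $\alpha_1,\dots,\alpha_k$ there is $\beta\notin\{\alpha_1,\dots,\alpha_k\}$ such that $T_\beta$ is disjoint from $P_{\alpha_1}\cup\dots\cup P_{\alpha_k}$.*

*Proof.* Take $m$ and $h$ from Lemma 11. The ground set is $[m]\times[176k]$, and we call $\{y\}\times[176k]$ *column $y$*. Let $I$ consist of all pairs $\alpha=(y,a)$ with $y\in[m]$ and $a=a_Z$ for some $Z$ with $|Z|\le4k$. With $x$ and $i$ ranging over $[m]$, put

$$
\begin{aligned}
P_\alpha&=\{(x,h(y,i))\mid x\ne y,\ i\le a(x)\}\ \cup\ \{(y,h(x,i))\mid i<a(x)\},\\
T_\alpha&=\{(y,h(x,a(x)))\mid x\in[m]\}.
\end{aligned}
$$

(a) The set $T_\alpha$ lies in column $y$. In this column, the second coordinates of $P_\alpha$ lie in $Z$, and those of $T_\alpha$ do not.

(b) Let $\alpha=(y,a)$ and $\beta=(y',a')$ be distinct. If $y\ne y'$, we may assume by symmetry that $a(y')\ge a'(y)$. Then $(y',h(y,a'(y)))\in P_\alpha\cap T_\beta$. If $y=y'$, we may assume that $a(x)>a'(x)$ for some $x$. Then $(y,h(x,a'(x)))\in P_\alpha\cap T_\beta$.

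(c) By Lemma 11, $|P_\alpha|\le2m+m=24k$. Hence $P=P_{\alpha_1}\cup\dots\cup P_{\alpha_k}$ has at most $24k^2$ elements. At least $7k$ values $y$ are not the first component of any $\alpha_i$. For one of them, column $y$ contains at most $24k/7\le4k$ elements of $P$. Let $Z$ be the set of their second coordinates, and take $\beta=(y,a_Z)$. ∎

**Proposition 13.** *If $k\ge1$ and $1408k^2\le w$, then some System C relation for $\mathrm{PDL}_N$, respectively $\mathrm{CPL}_N$, violates $\mathrm{Loop}_k$.*

*Proof.* Identify the ground set of Lemma 12 with a subset of $G$. For $A\in\mathcal A$, define

$$f(A)=\begin{cases}{\downarrow}P_\alpha&\text{if }P_\alpha\subseteq A\text{ and }A\cap T_\alpha=\emptyset,\\ A&\text{if there is no such }\alpha.\end{cases}$$

By Lemma 12(b), at most one $\alpha$ qualifies. Clearly $f(A)\subseteq A$. Let $f(A)\subseteq B\subseteq A$. In the first case, the same $\alpha$ qualifies for $B$. In the second case, $B=A$. So (C) holds, and $f$ defines a System C relation.

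Let $\varphi_\alpha$ define ${\downarrow}(G\setminus T_\alpha)$. By Lemma 12(a), $f([\![\varphi_\alpha]\!])={\downarrow}P_\alpha$. Consequently,

$$\varphi_\alpha\mathrel{|\!\sim}\varphi_\beta\iff P_\alpha\cap T_\beta=\emptyset .$$

Regard this as a directed graph on $I$. Choose an inclusion-minimal non-empty $J\subseteq I$ that is closed under successors. By minimality, $J$ is strongly connected. By Lemma 12(c), any $k$ members of $J$ have a common successor different from all of them, and this successor lies in $J$.

Thus $\Phi=\{\varphi_\alpha\mid\alpha\in J\}$ satisfies (i) and (ii), and $|J|\ge2$. However, by Lemma 12(b), no two distinct members of $\Phi$ entail each other. ∎

For $k=1$, three elements suffice in Lemma 12: take $P_i=\{i\}$ and $T_i=\{i-1\}$ modulo $3$. This is in essence KLM's counterexample to Loop. It shows that asymmetric models fail to capture System C for $\mathrm{PDL}_N$, even up to translation, as soon as $n\ge2$.

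**The Upper Bound.** Fix a System C relation for $\mathrm{PDL}_N$ or $\mathrm{CPL}_N$, and its map $f$. Let $V=f(\mathcal A)$. By (C), $f(E)=E$ for all $E\in V$.

We will encode each member of $V$ by a single interpretation. The difficulty is that formulas of the larger language may select arbitrary subsets of $V$, and smoothness must hold for all of them.

We say that $E\in V$ *absorbs* $D\subseteq V$ if $f(E\cup\bigcup D)=E$. Two facts are used repeatedly.

- **(A1)** If $E$ absorbs $D$, then it absorbs every subset of $D$. This follows from (C).
- **(A2)** At most one member of $D$ absorbs $D$, namely $f(\bigcup D)$. In particular, if $E$ absorbs $\{F\}$ and $F$ absorbs $\{E\}$, then $E=F$.

A *winner* of $U\subseteq V$ is an $E\in U$ that absorbs $\{F\}$ for every $F\in U$. By (A2), there is at most one. Put $\kappa=\lfloor11\sqrt w\rfloor+3$. The central step is that the absence of a winner has a small witness.

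**Lemma 14.** *If a non-empty set $U\subseteq V$ has no winner, then there is $D\subseteq U$ with $|D|\le\kappa$ that no member of $U$ absorbs.*

*Proof.* We build $D$ in three steps.

[*Step 1: every member adds little.*] For each chain $C$ of Lemma 3, order $U$ linearly so that $F$ is above $F'$ whenever $F\cap C\supsetneq F'\cap C$. Apply Proposition 4 with $r=\lceil4\sqrt w\rceil$ to obtain $D_0\subseteq U$, and put $B_0=\bigcup D_0$.

If $F\in U$ and $F\setminus B_0$ meets $C$, then by Lemma 3(a), the order for $C$ ranks $F$ above all of $D_0$. Hence, with $t=2.5\sqrt w$,

$$F\setminus B_0\text{ meets at most }t\text{ chains, for every }F\in U.\tag{1}$$

[*Step 2: few members remain.*] Call a sequence $(E_1,\dots,E_j)$ in $U$ a *run* if each $E_i$ absorbs $D_0\cup\{E_1,\dots,E_{i-1}\}$. With $B_i=B_{i-1}\cup E_i$, this means that $f(B_i)=E_i$ for all $i\in[j]$.

We count the runs of length $j=\lceil\sqrt w\rceil$ by reconstructing them backwards. There are at most $3^w$ choices for $B_j$. Once $B_i$ is known, so is $E_i=f(B_i)$. The set $B_{i-1}\in\mathcal A$ agrees with $B_i$ outside $E_i\setminus B_0$. By (1) and Lemma 3(b), this leaves at most $3^t$ choices for $B_{i-1}$. So there are at most $3^{w+tj}$ runs of length $j$.

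It follows that some run of length less than $j$, possibly the empty one, has at most $3^{w/j+t}$ extensions by one element. Otherwise, there would be more than $3^{w+tj}$ runs of length $j$. Add the members of this run to $D_0$ to obtain $D_1$. Let $H$ be the set of members of $U$ that absorb $D_1$. These are exactly the extensions of the run, so

$$|H|\le3^{3.5\sqrt w}\le2^{6\sqrt w}.$$

[*Step 3: halving.*] We finish with the usual greedy argument for dominating sets in tournaments. Suppose that $H\ne\emptyset$. By (A2) and averaging, there is $F\in H$ such that fewer than $|H|/2$ other members of $H$ absorb $\{F\}$. Add $F$ to the set under construction, and replace $H$ by those other members. After at most $6\sqrt w+1$ rounds, $H$ is empty. Call the resulting set $D_2$.

By (A1), every member of $U$ that absorbs $D_2$ belongs to $D_2$. By (A2), there is at most one such member $E$. If there is none, let $D=D_2$. Otherwise, since $E$ is not a winner, it fails to absorb $\{F\}$ for some $F\in U$, and we let $D=D_2\cup\{F\}$. By (A1), no member of $U$ absorbs $D$. Finally,

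$$|D|\le(4\sqrt w+1)+\sqrt w+(6\sqrt w+1)+1=11\sqrt w+3.\qquad∎$$

Next, we turn these witnesses into states. As in KLM's construction for System P, a state pairs its label with a description of where it is meant to be minimal.

**Proposition 15.** *There are a finite set $\mathcal S$, an asymmetric relation $R$ on $\mathcal S$, and non-empty sets $\lambda(s)\subseteq V$ of size at most $15\sqrt w$ such that:*

*(a) For every $U\subseteq V$, the set $\mathcal S_U=\{s\mid\lambda(s)\subseteq U\}$ is smooth.*

*(b) For $A\in\mathcal A$ and $U=\{F\in V\mid F\subseteq A\}$, the set $\mathcal S_U$ has exactly one minimal state $s$, and $\lambda(s)=\{f(A)\}$.*

*Proof.* States are pairs $(D,K)$ with $\emptyset\ne D\subseteq K\subseteq V$, and $\lambda(D,K)=D$. There are two kinds.

- For each $E\in V$ there is a *simple* state $(\{E\},K_E)$, where $K_E=\{F\in V\mid E\text{ absorbs }\{F\}\}$.
- A pair $(D,K)$ is an *auxiliary* state if $|D|\le\kappa+2$ and every $E\in K$ fails to absorb some subset of $D$ of size at most $\kappa$.

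Since $w\ge2$, we have $\kappa+2\le15\sqrt w$. Define

$$(D,K)\mathrel R(D',K')\iff D'\subseteq K\text{ and }D\not\subseteq K'.$$

This relation is asymmetric. Every state $(D,K)$ with $D\subseteq U\subseteq K$ is minimal in $\mathcal S_U$, because all labels in $\mathcal S_U$ are contained in $K$.

(a) Let $(D',K')\in\mathcal S_U$ with $U\not\subseteq K'$, and fix $F\in U\setminus K'$. We find a state $(D,K)$ with $D\subseteq U\subseteq K$ and $D\not\subseteq K'$. Such a state is minimal in $\mathcal S_U$ and satisfies $(D,K)\mathrel R(D',K')$.

[*Case: $U$ has no winner.*] Take $D^*$ from Lemma 14, and use the auxiliary state $(D^*\cup\{F\},U)$.

[*Case: $U$ has a winner $E\notin K'$.*] Use the simple state $(\{E\},K_E)$.

[*Case: $U$ has a winner $E\in K'$.*] Suppose that $(D',K')$ were a simple state $(\{E'\},K_{E'})$. Then $E$ would absorb $\{E'\}$ and $E'$ would absorb $\{E\}$. This gives $E=E'$ and $U\subseteq K'$, a contradiction.

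So $(D',K')$ is auxiliary, and $E$ fails to absorb some $D^*\subseteq D'$ with $|D^*|\le\kappa$. By (A2), every other member of $U$ fails to absorb $\{E\}$. Hence $(D^*\cup\{E,F\},U)$ is an auxiliary state, and we use it.

This proves (a). It also shows that the minimal states of $\mathcal S_U$ are exactly those with $D\subseteq U\subseteq K$.

(b) Let $E=f(A)$. Then $E\in U$ and $E\subseteq\bigcup U\subseteq A$. By (C) and (A1), $E$ absorbs every subset of $U$. Therefore no auxiliary state has $D\subseteq U\subseteq K$. A simple state $(\{E'\},K_{E'})$ has this property exactly when $E'$ is the winner of $U$, that is, when $E'=E$. ∎

It remains to encode the members of $V$ as teams. For a team $Y$ over $N\cup Q$ and a valuation $c$ of $Q$, define the *fibre* $Y_c=\{v\colon N\to\{0,1\}\mid v\cup c\in Y\}$. The following observation is folklore.

**Lemma 16.** *$Y\models\varphi^Q$ if and only if $Y_c\models\varphi$ for all $c$.*

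*Proof of Theorem 8.* (a) Each $F\in V$ has at most $w\le2^{|Q|}$ maximal teams, since each chain contains at most one. Let $Y^F$ be a team that has these teams as fibres and whose other fibres are empty. By Lemma 16 and Proposition 1,

$$Y^F\models\varphi^Q\iff F\subseteq[\![\varphi]\!].\tag{2}$$

Take $\mathcal S$, $R$ and $\lambda$ from Proposition 15, and let $\mathbb M$ have the labels $\ell(s)=\{Y^F\mid F\in\lambda(s)\}$. For every formula $\chi$ over $N\cup Q$, we have $\mathcal S(\chi)=\mathcal S_U$ with $U=\{F\in V\mid Y^F\models\chi\}$. So $\mathbb M$ is cumulative.

By (2) and Proposition 15(b), the only minimal state of $\mathcal S(\varphi^Q)$ is labelled by the single team $Y^{f([\![\varphi]\!])}$. Applying (2) again, $\varphi^Q\mathrel{|\!\sim}_{\mathbb M}\psi^Q$ holds exactly when $f([\![\varphi]\!])\subseteq[\![\psi]\!]$, that is, when $\varphi\mathrel{|\!\sim}\psi$.

(b) If $w<1408$, the bound only asks for a non-empty label, which the relation $\models$ requires. Otherwise, let $k=\lfloor\sqrt{w/1408}\rfloor$, and take the relation from Proposition 13. By Proposition 1, Lemma 10 applies to every $\mathrm{PDL}_{N'}$. Hence every cumulative model that represents this relation has width at least $k+1>\sqrt w/38$. ∎

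By the generality of Lemma 10, the lower bound persists for translations into classical propositional or first-order logic. It also persists for non-smooth models, as long as their entailment relation satisfies System C.

We also obtain the point at which $\mathrm{Loop}_k$ becomes a consequence of System C.

**Corollary 17.** *Over $\mathrm{PDL}_N$, System C implies $\mathrm{Loop}_k$ if $k\ge15\sqrt w$, and does not imply it if $1\le k\le\sqrt w/38$.*

*Proof.* The first claim follows from Theorem 8(a) and Lemma 10. The second follows from Proposition 13. ∎

### 4.2 Propositional Logic with Team Semantics

For TPL, KMS show that one team per state suffices. By Example 7 and flatness, this team may have to contain all $2^n$ valuations. We determine how small translations can make it.

**Theorem 18.** *Let $|N|=n\ge1$.*

*(a) Every System C relation for $\mathrm{TPL}_N$ is represented, via a translation into TPL over $2^n$ variables, by a finite asymmetric model whose teams have at most $15\cdot2^{n/2}$ members.*

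*(b) There is a System C relation for $\mathrm{TPL}_N$ such that every asymmetric model that represents it, for any $\mathrm{TPL}_{N'}$ and via any translation, uses a team with more than $2^{n/2}/38$ members.*

*The same bounds hold for the width of cumulative models when TPL is replaced by CPL.*

*Proof.* By flatness, TPL and CPL have the same System C relations. Also by flatness, replacing each label $\{X\}$ by $X$ turns an asymmetric model for TPL into a cumulative model for CPL with the same entailment relation. The converse replacement works whenever $R$ is asymmetric. So it suffices to treat CPL, where $w=2^n$.

For (a), take a variable $q_v$ for each valuation $v$ of $N$, and put $\tau(\varphi)=\bigwedge_{v\not\models\varphi}\neg q_v$. For $F\in V$, let $y^F$ be the valuation that makes $q_v$ true exactly when $v\in F$. Then $y^F\models\tau(\varphi)$ if and only if $F\subseteq[\![\varphi]\!]$. This is the analogue of (2), and the proof of Theorem 8(a) applies with $y^F$ in place of $Y^F$.

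Part (b) follows from Proposition 13 and Lemma 10, exactly as Theorem 8(b) does. ∎

## 5 Conclusion

We determined, up to constant factors, how far the labels in the representation theorems of KMS can be reduced. The table gives the worst case over all System C relations on $n$ variables.

| Quantity | Without translation | Best translation |
|---|---|---|
| Teams per state, cumulative PDL | $\binom{2^n}{2^{n-1}}$ | $\Theta\big(\binom{2^n}{2^{n-1}}^{1/2}\big)$ |
| Team size, asymmetric TPL | $2^n$ | $\Theta(2^{n/2})$ |
| Valuations per state, cumulative CPL | $2^n$ | $\Theta(2^{n/2})$ |

Since $2^w\le|\mathcal A|\le3^w$, every entry in the last column has the order of the square root of the logarithm of the number of non-equivalent formulas. Whether an upper bound of this form holds for all finite logics with conjunction is open to us. We also do not know whether the upper bounds can be attained by *strong* cumulative models, in which every formula has a unique minimal state. Our construction guarantees uniqueness only for translated formulas. The lower bounds cover strong models as a special case.

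# Supplemental Material

## A Complete Proofs

*Proof of Lemma 3.* For CPL, take the $w$ singletons as chains. Both claims are then immediate.

For PDL, apply Proposition 2 to the set of $2^n$ valuations. Each $A\in\mathcal A$ meets each chain in an initial segment, which gives (a).

For (b) we follow Hansel's counting argument. Let $A,B\in\mathcal A$ agree on all chains shorter than $C$. Suppose that $|B\cap C|\ge|A\cap C|+3$. Then $B\setminus A$ contains consecutive members $X\subset Y\subset Z$ of $C$. The team $X\cup(Z\setminus Y)$ is in $B$, because it is contained in $Z$. It is not in $A$, because it contains $X$. But it lies on a shorter chain, a contradiction.

Now specify a member of the given subfamily chain by chain, in order of increasing length. By the previous paragraph, there are at most three choices on each of the $t$ exceptional chains. There is only one choice on every other chain. ∎

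*Proof of Lemma 5.* Let $\mathrel{|\!\sim}$ satisfy System C. We first show that the consequences of $\varphi$ are closed under conjunction. Suppose that $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\mathrel{|\!\sim}\gamma$. Then $\varphi\wedge\psi\mathrel{|\!\sim}\gamma$ by (CM), and $\varphi\wedge\psi\wedge\gamma\mathrel{|\!\sim}\psi\wedge\gamma$ by (Ref) and (RW). Two applications of (Cut) give $\varphi\mathrel{|\!\sim}\psi\wedge\gamma$.

Put $f([\![\varphi]\!])=\bigcap\{[\![\psi]\!]\mid\varphi\mathrel{|\!\sim}\psi\}$. This is well defined by (LLE). Since $\mathcal A$ is finite, this set is defined by a consequence of $\varphi$. With (RW), we obtain the required equivalence.

Rule (Ref) gives $f(A)\subseteq A$. Let $f([\![\varphi]\!])\subseteq[\![\psi]\!]\subseteq[\![\varphi]\!]$. Then $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\wedge\psi\equiv\psi$. By (CM), (Cut) and (LLE), the formulas $\varphi$ and $\psi$ have the same consequences. So (C) holds.

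Conversely, let $f$ satisfy (C). The rules (Ref), (LLE) and (RW) are immediate. If $\varphi\mathrel{|\!\sim}\psi$, then $f([\![\varphi]\!])\subseteq[\![\varphi\wedge\psi]\!]\subseteq[\![\varphi]\!]$. By (C), $\varphi$ and $\varphi\wedge\psi$ have the same consequences. This gives (CM) and (Cut). ∎

*Proof of Lemma 16.* We use induction on $\varphi$. Literals, $\top$ and $\bot$ are evaluated member by member, and conjunction is immediate. The atom ${=}(Q\vec a,b)$ constrains exactly those pairs of valuations that lie in the same fibre and agree on $\vec a$.

For a disjunction, a splitting $Y=Y'\cup Y''$ induces splittings $Y_c=Y'_c\cup Y''_c$ of all fibres. Conversely, any choice of splittings of the fibres arises in this way from a splitting of $Y$. The induction hypothesis, applied to $Y'$ and $Y''$, completes the proof. ∎
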